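\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rk}[thm]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\Tt}{\mathcal T}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\negl}{\mathrm{neg}}

\begin{document}

\title[Sample size in slowly mixing bifurcating Markov chains]{Sample size for stationary density estimation in slowly mixing bifurcating Markov chains on the cube}
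\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider bifurcating Markov chains on $[0,1]^d$ which are uniformly ergodic at rate $1-1/\tau$, have a mean transition density bounded by $\Lambda$, and have a H\"older stationary density. The transition need not be smooth. For every non-integer $\Lambda>2$, the number of individuals needed in the worst case to estimate the stationary density at a point, with a fixed small accuracy, is $\tau^{2\lfloor\Lambda\rfloor-2+o(1)}$ as $\tau\to\infty$. In particular, whatever the estimator, the risk bounds proved by Bitseki Penda and Roche for $\tau<2$ cannot be extended to all $\tau$ with constants polynomial in $\Lambda$ and $\tau$.
\end{abstract}

\maketitle

\textbf{Keywords}: Bifurcating Markov chains ; Density estimation ; Metastability ; Minimax lower bound ; Sample complexity.

\textbf{Mathematics Subject Classification (2020)}: 62G07, 62M05, 62C20, 60J80.

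\section{\textsc{Introduction}}

Bifurcating Markov chains (BMC) describe a trait which a cell passes on to its two daughters. Guyon (2007) \cite{Guyon} showed that averages over the first $n$ generations $\TT_n$ converge to the stationary distribution $\nu$ of the chain read along a random lineage, whose transition we denote by $\Qq$. The density of $\nu$ has since been estimated with kernels by Doumic \emph{et al.} (2015) \cite{DHKR} and with wavelets by Bitseki Penda \emph{et al.} (2017) \cite{BHO}. Bitseki Penda and Roche (2017) \cite{BR} select the bandwidth locally and obtain a pointwise oracle inequality. They assume bounded transition densities and uniform ergodicity at a rate $\rho<1/2$. They also make the constant in their variance bound explicit. It is a polynomial in $(1-2\rho^2)^{-1}$, the ergodicity constant and the sup norms of the densities, of degree two in $\|\Qq\|_\infty$.

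Larger values of $\rho$ have been studied for a fixed chain as $n\to\infty$. Bitseki Penda and Delmas (2023) \cite{BD} prove a central limit theorem for the kernel estimator under a condition linking the bandwidth to the ergodic rate. For a fixed finite reversible chain on the binary tree, Roch and Rohe (2018) \cite{RR} show that generalized least squares with known covariance has variance $O(1/|\TT_n|)$, however slowly the chain mixes. These results do not determine how large the tree must be when the transition is unknown and $\tau=1/(1-\rho)$ is large. Along a single lineage, a bounded function is averaged accurately in $O(\tau)$ steps, for any value of $\|\Qq\|_\infty$. One might therefore hope that a better estimator satisfies the bounds of \cite{BR} for every $\rho<1$, with a constant polynomial in $\tau$ and $\|\Qq\|_\infty$.

We show that this is impossible, because $\|\Qq\|_\infty$ enters the exponent. Let the state space be $[0,1]^d$ and suppose $\|\Qq\|_\infty\le\Lambda$, where $\Lambda>2$ is not an integer. Then the size of the smallest tree from which $\nu(x)$ can be estimated with a fixed small accuracy is
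\[
\tau^{\,2\lfloor\Lambda\rfloor-2+o(1)},\qquad \tau\to\infty .
\]
Such a tree has only $O(\log\tau)$ generations, so a lineage may still be far from equilibrium at its end. Kernel estimators, under mild conditions on the bandwidth collection, need at least of order $\tau$ generations. To our knowledge, neither the lower nor the upper bound on the exponent was known.

The exponent has a simple origin. A set that traps the chain for a long time has volume at least about $1/\Lambda$, so there are at most $k=\lfloor\Lambda\rfloor$ such traps. Seeing $j$ successive rare jumps on one lineage takes about $\tau^j$ individuals. It can take $k-1$ jumps to reach the last trap, one to leave it, and $k-2$ more to find out where that jump led. The same count appears in Moore's (1956) experiments on automata \cite{Moore}, and our example is built on a classical extremal pair of periodic words, see Fine and Wilf (1965) \cite{FW}. The upper bound adapts Moore's refinement of partitions. Its use of branching is close in spirit to the testing of probabilistic processes by copying, due to Larsen and Skou (1991) \cite{LS}. We also use the splitting of Athreya and Ney \cite{AN} and Nummelin \cite{Num}, signed weights to cancel slow modes as in \cite{RR}, and the construction of estimators from tests as in Birg\'e \cite{Birge}. The main work is to carry out each round of refinement at the cost of a single factor $\tau$, although the traps are not observed and their exit rates may lie on many scales.

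Section~\ref{sec:def} introduces the model. The results and the estimator are in Section~\ref{sec:est}. Section~\ref{sec:ex} describes the example behind the lower bound, and Section~\ref{sec:proofs} contains the proofs.

\section{Definitions}\label{sec:def}

\subsection{Bifurcating Markov chain}
Let $S=[0,1]^d$, $\GG_m=\{0,1\}^m$ and $\TT_n=\bigcup_{m\le n}\GG_m$, so that $|\TT_n|=2^{n+1}-1$. The root is $\emptyset$, the daughters of $u$ are $u0$ and $u1$, and the mother of $u$ is $u^-$. Let $\mu$ be a probability on $S$ and $\Pp$ a Markov kernel from $S$ to $S^2$. In the BMC with parameters $(\mu,\Pp)$, the variable $X_\emptyset$ has law $\mu$. Given $(X_u)_{u\in\TT_m}$, the pairs $(X_{u0},X_{u1})$, $u\in\GG_m$, are independent with laws $\Pp(X_u,\cdot)$. Sisters may be dependent. We write $\PP_y$ and $\EE_y$ when $X_\emptyset=y$.

\subsection{Tagged-branch chain}
Let $\Qq$ be the average of the two marginals of $\Pp$. We use two consequences of the definition. First, for bounded $g$,
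\[
\EE_y\Big[2^{-m}\sum_{u\in\GG_m}g(X_u)\Big]=\Qq^mg(y).
\]
Second, given generation $m$, the subtrees rooted in $\GG_m$ are independent BMC with transition $\Pp$.

\section{Estimation of the stationary distribution $\nu$}\label{sec:est}

\subsection{The minimax risk}
Fix $\Lambda\ge1$, $M>2$, $\beta>0$, $L>1$, an open set $D\subset(0,1)^d$ and a point $x\in D$. Constants may depend on these quantities, but not on $n$ or on $\tau>1$.

\begin{assumption}[Bounded transition]\label{A1}
$\Qq$ has a measurable Lebesgue density with $\Qq(y,z)\le\Lambda$ for all $y,z\in S$.
\end{assumption}

\begin{assumption}[Uniform geometric ergodicity]\label{A2}
There is a probability $\nu$ such that $|\Qq^mg(y)-\nu g|\le M\|g\|_\infty(1-1/\tau)^m$ for all bounded measurable $g$, all $y\in S$ and all $m\ge0$.
\end{assumption}

\begin{assumption}[Smoothness of $\nu$]\label{A3}
On $D$, the density of $\nu$ and its partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$. Those of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.
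\end{assumption}

For $\tau<2$, Assumption~\ref{A2} is the ergodicity condition of \cite{BR}. Let $\Cc(\tau)$ be the set of pairs $(\mu,\Pp)$ satisfying the three assumptions, and put
\[
R_n(\tau)=\inf_{\widehat\nu}\ \sup_{\Cc(\tau)}\ \EE\big[(\widehat\nu-\nu(x))^2\big].
\]
The infimum is over all measurable functions of $(X_u)_{u\in\TT_n}$.

\subsection{Main results}

\begin{thm}\label{thm:lower}
Let $k\ge2$ be an integer and $\Lambda>k$. There are $c>0$ and $\tau_0$ such that, for all $\tau\ge\tau_0$ and $n\ge1$,
\[
R_n(\tau)\ \ge\ c\,\min\Big\{1,\ \frac{\tau^{2k-2}}{n^{2k-3}\,|\TT_n|}\Big\}.
\]
The bound still holds if the supremum is restricted to chains with $\mu=\nu$ and $\Pp(y,\cdot)=\Qq(y,\cdot)\otimes\Qq(y,\cdot)$.
\end{thm}

\begin{thm}\label{thm:upper}
Let $k\ge2$ be an integer, $\Lambda<k+1$ and $\eta\in(0,1)$. If $\tau\to\infty$ and $|\TT_n|\ge\tau^{2k-2+\eta}$, then $R_n(\tau)\to0$.
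\end{thm}

Let $N(\tau,\varepsilon)$ be the smallest $|\TT_n|$, $n\ge1$, for which $R_n(\tau)\le\varepsilon$. Taking $k=\lfloor\Lambda\rfloor$ in both theorems and $\varepsilon<c$ gives the exponent.

\begin{cor}\label{cor}
If $\Lambda>2$ is not an integer, then for every sufficiently small $\varepsilon>0$,
\[
\lim_{\tau\to\infty}\frac{\log N(\tau,\varepsilon)}{\log\tau}=2\lfloor\Lambda\rfloor-2 .
\]
\end{cor}

\begin{rk}
The chains in Theorem~\ref{thm:lower} have $\|\Pp\|_\infty\le\Lambda^2$, so they satisfy all the boundedness conditions of \cite{BR}. No risk bound of the form $C(\Lambda)\,\tau^a(\log|\TT_n|/|\TT_n|)^b$, with $a,b>0$ independent of $\Lambda$, can hold for all $\Lambda$ and $\tau$. Indeed, for large $k$ and $|\TT_n|\asymp\tau^{2k-3}$, such a bound tends to zero while $R_n(\tau)\ge c$.

On a cube of volume $V$, rescaling replaces $\Lambda$ by $\Lambda V$. Hence on $\RR^d$, even with $\Lambda$ fixed, no power of $\tau$ individuals suffices for uniform consistency.
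\end{rk}

\begin{rk}
If $\Lambda<2$, any two laws $\Qq(y,\cdot)$ and $\Qq(y',\cdot)$ share a mass of at least $2-\Lambda$, and the chain mixes in bounded time. For an integer $\Lambda\ge2$, our results only place the exponent between $2\Lambda-4$ and $2\Lambda-2$. Theorem~\ref{thm:upper} gives consistency without a rate. Its estimator uses $\tau$, $\Lambda$ and $M$, and is not meant to be computed in practice.
\end{rk}

\subsection{Kernel estimators}
Let $K$ be bounded and integrable with $\int K=1$. For $h\in(0,\infty)^d$, put $|h|=\prod_jh_j$ and $K_h(z)=|h|^{-1}K(z_1/h_1,\dots,z_d/h_d)$. The estimators considered in \cite{BR} are $\widehat\nu_h(x)=|\TT_n|^{-1}\sum_{u\in\TT_n}K_h(x-X_u)$, with $h$ in a finite collection $\Hh_n$. Under the conditions below, they need a number of individuals exponential in $\tau$, even if an oracle picks the bandwidth.

\begin{prop}\label{prop:kernel}
Let $\Lambda>2$. Suppose that, as $n\to\infty$,
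\[
\max_{h\in\Hh_n}\max_jh_j\to0,\qquad \frac{|\TT_n|\min_{h\in\Hh_n}|h|}{\log(2\operatorname{card}\Hh_n)}\to\infty,\qquad \frac n\tau\to0 .
\]
Then $\liminf_n\sup_{\Cc(\tau)}\EE\big[\min_{h\in\Hh_n}(\widehat\nu_h(x)-\nu(x))^2\big]>0$.
\end{prop}

\subsection{Definition of the estimator}\label{sec:tests}
Let $k$, $\Lambda$ and $\eta$ be as in Theorem~\ref{thm:upper}. We estimate $\nu\phi$, where $\phi$ is the indicator of a fixed Borel set. Time is counted in \emph{steps} of three generations, and $\ell=\log_8\tau$.

A \emph{test} of depth $j$ is a measurable $\{0,1\}$-valued function $\xi$ of $(X_u)_{u\in\TT_{3j}}$. Let $\xi_u$ be its value on the subtree rooted at $u$, and let
\[
\bar\xi_t=8^{-t}\sum_{u\in\GG_{3t}}\xi_u .
\]
Starting from the test $\phi(X_\emptyset)$, we build new tests by three operations:
\[
\xi\mapsto1-\xi,\qquad(\xi,\xi')\mapsto\xi\xi',\qquad \xi\mapsto\one\Big\{\sum_{t=0}^{j}c_t\bar\xi_t>b\Big\}.
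\]
Here $b$ and the $c_t$ belong to the grid $\tau^{-3}\mathbb Z\cap[-\tau,\tau]$. The last operation adds $j$ to the depth. Let $\Tt_\tau$ be the set of tests built with at most $\log\tau$ operations, all depths being at most $(2k-2+\eta/2)\ell$. Each operation can be chosen in $\exp(O(\log^2\tau))$ ways, so
\begin{equation}\label{eq:card}
\log\operatorname{card}\Tt_\tau=O(\log^3\tau).
\end{equation}

Call a transition \emph{admissible} if it satisfies Assumptions~\ref{A1} and~\ref{A2}. Say that it \emph{forbids} $\xi$ if $\sup_y\PP_y(\xi=1)\le\exp(-\log^4\tau)$. The estimator picks an admissible transition $\Pp'$ that forbids none of the tests of $\Tt_\tau$ which equal $1$ on the data. It returns $\widehat m=\nu'\phi$, where $\nu'$ is the stationary law associated with $\Pp'$, or $\widehat m=0$ if there is no such transition. We let the choice depend only on the values of the finitely many tests, so $\widehat m$ is measurable. Its consistency rests on the following statement.

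\begin{prop}\label{prop:sep}
Let $\varepsilon>0$. For $\tau$ large enough and any two admissible transitions $\Pp,\Pp'$ with $|\nu\phi-\nu'\phi|>\varepsilon$, there is a test $\xi$, with $\xi$ and $1-\xi$ in $\Tt_\tau$, such that $\Pp'$ forbids $\xi$ and $\Pp$ forbids $1-\xi$.
\end{prop}

\section{Example: a hidden cycle}\label{sec:ex}

Let $k\ge2$ and $\Lambda>k$. Choose a $C^\infty$ probability density $g_0$ on $S$ with $0<g_0<k/(k-1)$ and $g_0(x)\ne1$. Put $g_i=g_0$ for $i\le k-2$, and $g_{k-1}=k-(k-1)g_0$.

For $\theta\in[0,1/2]$, let $J_\theta$ be the following stochastic matrix on $\{0,\dots,k-1\}$. It sends $i$ to $i+1$ if $i<k-1$. It sends $k-1$ to $1$ with probability $\theta$, and to $0$ otherwise. Its invariant law is $\pi=(1-\theta,1,\dots,1)/(k-\theta)$. Set
\[
\nu_\theta=\sum_i\pi_ig_i=1+\frac{\theta}{k-\theta}\,(1-g_0).
\]
Fix $\Lambda'\in(k,\Lambda)$. Then fix $\theta_0\in(0,1/2]$ so small that, for all $\theta\le\theta_0$, the density $\nu_\theta$ satisfies Assumption~\ref{A3} and $\nu_\theta/\pi_i\le\Lambda'$ for every $i$.

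Let $\omega=C_1/\tau$, with $C_1$ given by Lemma~\ref{lem:hidden} below. We attach a label $Z_u$ to each individual. The label of the root has law $\pi$. Independently, each other individual keeps the label of its mother with probability $1-\omega$, and otherwise makes a \emph{jump} according to $J_\theta$. Given the labels, the $X_u$ are independent with densities $g_{Z_u}$. We write $\HH_\theta$ for the law of this model and for the corresponding expectation.

Under $\HH_\theta$, the process $(X_u)$ is a hidden Markov model. It is also a limit of mixtures of genuine BMC, in which the label is stored in the fine digits of the state.

\begin{lem}\label{lem:hidden}
There are $C_1$ and $\tau_0$ such that, for $\tau\ge\tau_0$, $\theta\in[0,\theta_0]$, $n\ge1$ and every measurable $F\ge0$ on $S^{\TT_n}$,
\[
\HH_\theta[F]\le\sup\EE[F].
\]
The supremum is over the elements of $\Cc(\tau)$ with $\mu=\nu=\nu_\theta$ and $\Pp(y,\cdot)=\Qq(y,\cdot)\otimes\Qq(y,\cdot)$.
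\end{lem}

\section{Proofs}\label{sec:proofs}

\subsection{The lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Cut $S$ into $m^d$ equal cubes. Label the cubes independently, giving the cube with centre $z$ the label $i$ with probability $\pi_ig_i(z)/\nu_\theta(z)$. Let $S_i$ be the union of the cubes labelled $i$, and let $\widehat\pi_i=\nu_\theta(S_i)$. As $m\to\infty$, the mean of $\widehat\pi_i$ tends to $\pi_i$ and its variance to $0$. Hence the event
\[
\Omega_m=\big\{1/2\le\pi_i/\widehat\pi_i\le\min(2,\Lambda/\Lambda')\text{ for all }i\big\}
\]
has probability tending to $1$. Take $\tau_0=4C_1$, so that $\omega\le1/4$. On $\Omega_m$, define a stochastic matrix and a transition density by
\[
\widehat\Gamma=\mathrm{Id}+\omega\operatorname{diag}(\pi_i/\widehat\pi_i)(J_\theta-\mathrm{Id}),\qquad
\Qq(y,z)=\widehat\Gamma_{ij}\frac{\nu_\theta(z)}{\widehat\pi_j}\quad(y\in S_i,\ z\in S_j).
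\]
Then $\Qq\le\Lambda$. Also $\widehat\pi\widehat\Gamma=\widehat\pi$, so $\nu_\theta$ is invariant for $\Qq$.

We check Assumption~\ref{A2}. At each time, the chain $\widehat\Gamma$ jumps with a probability in $[\omega/2,2\omega]$. It reaches $k-1$ in mean time at most $2k/\omega$. With $t_0=\lceil4k/\omega\rceil\le5k/\omega$, this gives
\[
(\widehat\Gamma^{t_0})_{i,k-1}\ge\tfrac12(1-2\omega)^{t_0}\ge\tfrac12e^{-20k}\qquad\text{for all }i.
\]
Choose $0<c_0\le\frac12e^{-20k}$ with $2/(1-c_0)\le M$. Doeblin's contraction yields
\[
|\Qq^tg(y)-\nu_\theta g|\le2(1-c_0)^{\lfloor t/t_0\rfloor}\|g\|_\infty\le M e^{-c_0\omega t/(5k)}\|g\|_\infty .
\]
With $C_1=10k/c_0$, the exponential equals $e^{-2t/\tau}\le(1-1/\tau)^t$. So the stationary BMC with transition $\Qq\otimes\Qq$ belongs to $\Cc(\tau)$.

Its density on $S^{\TT_n}$ is $\nu_\theta(x_\emptyset)\prod_{u\ne\emptyset}\Qq(x_{u^-},x_u)$, which is bounded uniformly in $m$. Average this density over the labelling, conditionally on $\Omega_m$. If the $x_u$ are distinct, they lie in different cubes for large $m$, and then their labels are independent before conditioning. Since $\widehat\pi\to\pi$ in probability, the averaged density converges to
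\[
\sum_{(i_u)}\pi_{i_\emptyset}g_{i_\emptyset}(x_\emptyset)\prod_{u\ne\emptyset}\big((1-\omega)\mathrm{Id}+\omega J_\theta\big)_{i_{u^-}i_u}\,g_{i_u}(x_u).
\]
This is the density of $(X_u)_{u\in\TT_n}$ under $\HH_\theta$. Fatou's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\HH^0_\theta$ be the law of $(X_u)_{u\in\TT_n}$ under $\HH_\theta$ given $Z_\emptyset=0$. This event has probability at least $1/(2k)$. To generate $\HH_\theta^0$, first draw the set of individuals that jump, whose law does not depend on $\theta$. Then give each jump an independent Bernoulli$(\theta)$ coin, which is used only if the jump starts from $k-1$. The law of the observations given the labels depends only on the set $\{u:Z_u=k-1\}$.

Number the jumps along a lineage by their rank. The label $k-1$ is first reached at rank $k-1$. If it is reached at rank $r$, it is next reached at rank $r+k-1$ or $r+k$, according to the coin of rank $r+1$. Therefore, after $j$ jumps, whether the label is $k-1$ depends only on the coins with rank in $[k,j-k+2]$.

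Call a jump \emph{relevant} if its rank is at least $k$ and some lineage of $\TT_n$ through it has at least $k-2$ later jumps. By the above, the set $\{u:Z_u=k-1\}$ is determined by the set of jumps and the relevant coins. Map each relevant jump to a jump $k-2$ ranks further down. This map is injective, and its values have rank at least $2k-2$. A given individual is a jump of rank at least $2k-2$ with probability at most $\omega(n\omega)^{2k-3}$. So the mean number of relevant jumps is at most $|\TT_n|n^{2k-3}\omega^{2k-2}$.

Take $\theta=\theta_0/2$ and $\theta'=\theta+\Delta$ with $0<\Delta\le\theta_0/2$. The Kullback--Leibler divergence between the two coin laws is at most $4\Delta^2/\theta_0$. The chain rule and the data processing inequality give
\[
\mathrm{KL}(\HH^0_{\theta'},\HH^0_\theta)\le C\Delta^2\,|\TT_n|\,n^{2k-3}\,\tau^{-(2k-2)} .
\]
This is at most $1/2$ for $\Delta^2=c'\min\{1,\tau^{2k-2}/(n^{2k-3}|\TT_n|)\}$ with $c'$ small. Moreover $|\nu_{\theta'}(x)-\nu_\theta(x)|\ge|1-g_0(x)|\Delta/k$. By Pinsker's inequality and the two-point bound \cite[Chapter 2]{Tsy}, every estimator has quadratic risk at least $(\nu_{\theta'}(x)-\nu_\theta(x))^2/16$ under one of the two laws. Removing the conditioning costs a factor $2k$, and Lemma~\ref{lem:hidden} transfers the bound to $\Cc(\tau)$.
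\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Take $k=2$ and $\theta=0$, so that $\nu_0\equiv1$. Work under $\HH_0$ given $Z_\emptyset=0$. The proportion of nonzero labels has mean at most $n\omega\to0$. Hence the mean of $\widehat\nu_h(x)$ given the labels converges to $g_0(x)$ in probability, uniformly in $h\in\Hh_n$. Given the labels, the $X_u$ are independent with densities at most $2$. By Bernstein's inequality, a deviation of fixed size $t$ from this mean has probability at most $2\exp(-c_t|\TT_n||h|)$, with $c_t>0$. A union bound gives $\max_h|\widehat\nu_h(x)-g_0(x)|\to0$ in probability. Since $g_0(x)\ne1$, Lemma~\ref{lem:hidden} concludes the proof.
\end{proof}

\subsection{Two lemmas on bounded transitions}

\begin{lem}\label{lem:rank}
For $\delta\in(0,1)$, there is $J=J(\Lambda,\delta)$ with the following property. Under Assumption~\ref{A1}, there are a measurable partition $(A_a)$ of $S$ into at most $J$ sets, probabilities $\mu_a$ and a Markov kernel $R$ such that
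\[
\Qq^3(y,\cdot)=(1-\delta)\mu_a+\delta R(y,\cdot)\qquad\text{for }y\in A_a .
\]
\end{lem}

\begin{proof}
On $L^2(S)$, the squared Hilbert--Schmidt norm of $\Qq$ is at most $\Lambda$. So for every $j$ there is an orthogonal projection $\mathrm{pr}$ of rank $j$ with $\|(\mathrm{Id}-\mathrm{pr})\Qq\|\le\sqrt{\Lambda/j}$. The density of $\Qq^3$ is $\langle q_y,\Qq q^z\rangle$, where $q_y=\Qq(y,\cdot)$ and $q^z=\Qq(\cdot,z)$ have $L^2$ norm at most $\Lambda$. Thus, for every $z$,
\[
|\Qq^3(y,z)-\Qq^3(y',z)|\le\Lambda^{3/2}\|\mathrm{pr}(q_y-q_{y'})\|_2+2\Lambda^2\sqrt{\Lambda/j}.
\]
Take $j$ large, and partition $S$ according to the position of $\mathrm{pr}\,q_y$ in a fine finite partition of the ball of radius $\Lambda$ in $\RR^j$. The right side is then at most $\delta$ within each part $A_a$. Pick $y_a\in A_a$. For all $y\in A_a$, we have $\Qq^3(y,\cdot)\ge(\Qq^3(y_a,\cdot)-\delta)_+$, and this function has mass at least $1-\delta$. Let $\mu_a$ be its normalization.
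\end{proof}

We prove Proposition~\ref{prop:sep} by contradiction. If it fails, there is a sequence $\tau\to\infty$ and, for each term, an admissible pair $\Pp,\Pp'$ with $|\nu\phi-\nu'\phi|>\varepsilon$ for which no suitable test exists. Until the end of Section~\ref{sec:sep}, limits are taken along this sequence, and we pass to subsequences freely. We write $\negl$ for a quantity which is $O(\exp(-\tau^c))$ for some $c>0$, uniformly in the starting point.

Let $E$ be the disjoint union of two copies of $S$. Consider the BMC on $E$ that follows $\Pp$ on the first copy and $\Pp'$ on the second. Tests only see positions in $S$. Let $P$ be the cube of its tagged-branch transition, and put $\kappa=\eta/(40k)$. Operator norms now refer to the sup norm, and $\|p\|_1$ is the sum of the moduli of the coefficients of a polynomial $p$.

The next lemma replaces $\tau^\gamma$ steps by a signed combination of $O(\log\tau)$ steps.

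\begin{lem}\label{lem:poly}
Along a subsequence, there is $\gamma>0$ with the following property. For every convex combination $\widetilde P$ of the $P^t$, $0\le t\le\tau^\gamma$, there is a polynomial $p$ with coefficients in $\tau^{-3}\mathbb Z$ such that
\[
\deg p\le\kappa\ell,\qquad\|p\|_1\le\tau^\kappa,\qquad\|p(P)-\widetilde P\|\le\tau^{-2}.
\]
\end{lem}

\begin{proof}
Put $r=8^{8/\kappa}$, and apply Lemma~\ref{lem:rank} on both copies with $\delta=1/(6r)$. Then $P=UV+\delta R$, where $Vg=(\mu_ag)_a$ and $Uv=(1-\delta)\sum_av_a\one_{A_a}$. For complex $z$ with $|z|<3r$, the operator $G(z)=(\mathrm{Id}-z\delta R)^{-1}$ has norm at most $2$. For small $z$,
\[
(\mathrm{Id}-zP)^{-1}=G+zGU(\mathrm{Id}-zVGU)^{-1}VG .
\]
Let $f(z)=\det(\mathrm{Id}-zVG(z)U)$, a determinant of bounded size. By Cramer's rule, $f(z)$ and $f(z)(\mathrm{Id}-zP)^{-1}$ extend holomorphically to $|z|<3r$, with bounds independent of $\tau$. We have $f(0)=1$. Also, $f$ has no zero in $|z|<1$: if $v=zVGUv\ne0$, then $g=GUv$ is nonzero and satisfies $g=zPg$.

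By Montel's theorem, we may assume that $f$ converges locally uniformly. Choose $r'\in[r,2r]$ such that the limit has no zero on $|z|=r'$. For large $\tau$, $|f|$ is bounded below on this circle. By Hurwitz's theorem, $f$ has a constant number $m$ of zeros inside it, counted with multiplicity. Write them as $1/\lambda_1,\dots,1/\lambda_m$. Then $|\lambda_j|\le1$, and $w(z)=\prod_j(z-\lambda_j)$ has real coefficients. The function $\prod_j(1-\lambda_jz)\,(\mathrm{Id}-zP)^{-1}$ extends holomorphically to $|z|\le r'$, and is uniformly bounded on the circle. Its coefficient of order $n_0+m$ is $P^{n_0}w(P)$. With $n_0=\lceil\kappa\ell/2\rceil$, Cauchy's estimate gives
\[
\|P^{n_0}w(P)\|\le Cr^{-n_0}\le C\tau^{-4}.
\]

If $t<n_0+m$, take $p(z)=z^t$. Otherwise, write $z^{t-n_0}=w(z)w_1(z)+w_2(z)$ with $\deg w_2<m$, and take $p(z)=z^{n_0}w_2(z)$. The coefficients of $w_1$ are the complete symmetric polynomials in the $\lambda_j$ of degrees $0,\dots,t-n_0-m$. Hence $\|w_1\|_1\le\binom{t-n_0}{m}\le t^m$. It follows that $\|p\|_1\le1+(2t)^m$ and $\|p(P)-P^t\|\le Ct^m\tau^{-4}$. Choose $\gamma=\kappa/(m+1)$, take convex combinations, and round the coefficients towards zero.
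\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}}\label{sec:sep}

Steps 1 and 2 reduce each transition to a Markov chain on at most $k$ states, which we call wells. Step 3 builds tests that tell wells apart. Steps 4 and 5 show that, if these tests do not separate the two copies, then $\nu\phi-\nu'\phi\to0$.

\medskip\noindent\emph{Step 1: the wells.}
Apply Lemma~\ref{lem:rank} on both copies, now with $\delta=1/2$. Construct an auxiliary chain $(Y_t)$ with transition $P$, whose law we denote by $\bP$, as follows. When $Y_{t-1}\in A_a$, toss a fair coin. On heads, draw $Y_t$ from $\mu_a$, and say that a regeneration of type $a$ occurs at time $t$. On tails, draw $Y_t$ from $R(Y_{t-1},\cdot)$.

The successive types form a Markov chain, with matrix $(r_{ab})$. We may assume that the number of types is constant and that each $\log r_{ab}/\log\tau$ has a limit in $[-\infty,0]$. Draw an arrow from $a$ to $b$ if the limit is $0$. Select one type in each closed communicating class of this graph, and call it a \emph{well}. Let $I=I_1\sqcup I_2$ be the set of wells, divided according to the copy. A \emph{visit} to $i\in I$ is a regeneration of type $i$. For $B\subset I$, let $H_B\ge1$ be the time of the first visit to a well of $B$.

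From every type, a path of arrows of bounded length leads to a well, and it is followed with probability $\tau^{-o(1)}$. The gaps between regenerations are geometric with mean $2$. Hence
\begin{equation}\label{eq:fast}
\bP_y(H_I>\tau^c)=\negl\qquad\text{for every fixed }c>0 .
\end{equation}
There is $\alpha>0$ such that $r_{ab}\le\tau^{-2\alpha}$ whenever there is no arrow from $a$ to $b$. Going from one well to another requires such a transition, so
\begin{equation}\label{eq:slow}
\bP_{\mu_i}(H_{I\setminus\{i\}}\le\tau^\alpha)\to0\qquad(i\in I).
\end{equation}
Decrease the constant $\gamma$ of Lemma~\ref{lem:poly} so that $\gamma<\min(\alpha,1)$. Put $T_0=\lceil\tau^{\gamma/4}\rceil$ and $T_1=\lceil\tau^{\gamma/2}\rceil$.

Let $e_i(y)$ be the probability, starting from $y$, that the first well visited is $i$. Put $e_B=\sum_{i\in B}e_i$, so that $e_I=1$. Then $P^te_i(y)$ is the probability that the first well visited after time $t$ is $i$. By \eqref{eq:fast} and \eqref{eq:slow},
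\begin{equation}\label{eq:stay}
\mu_iP^te_i\to1\qquad\text{uniformly in }t\le\tau^\gamma .
\end{equation}
The law $\mu_iP$ has a density at most $\Lambda$ on the copy containing $i$. So the integral of $e_i$ over this copy is at least $(1-o(1))/\Lambda$. Summing over $i$ and using $\Lambda<k+1$, we obtain
\begin{equation}\label{eq:count}
|I_1|\le k,\qquad|I_2|\le k .
\end{equation}

Let $\bar P=T_1^{-1}\sum_{t<T_1}P^t$ and $\nu_i=\mu_i\bar P$. Shifting the time window by $H_I\le T_0$ changes an average of $[0,1]$-valued terms by at most $T_0/T_1$. By \eqref{eq:fast} and regeneration at time $H_I$,
\begin{equation}\label{eq:mix}
\bar Pg(y)=\sum_{i\in I}e_i(y)\,\nu_ig+o(1)\qquad\text{uniformly in }y\in E\text{ and }0\le g\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: a chain on the wells.}
For $B\subset I$ and $i\in I\setminus B$, put $q_{iB}(t)=\tau^{-1}+\bP_{\mu_i}(H_B\le t)$. The function $\sum_{i,B}\log q_{iB}(t)$ is nondecreasing in $t$, with total increase $O(\log\tau)$. The interval $[\tau^{3\gamma/4},\tau^\gamma/2]$ contains of order $\tau^{\gamma/2}$ disjoint windows of length $6T_1$. It therefore contains an integer $T$ such that
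\begin{equation}\label{eq:flat}
q_{iB}(T+3T_1)/q_{iB}(T-3T_1)\to1\qquad\text{for all }B\text{ and }i\notin B .
\end{equation}
Write $q_{iB}=q_{iB}(T)$. We may assume that each $\nu_i\phi$ has a limit $m_i$, and that each ratio $q_{iB}/q_{i'B}$ has a limit in $[0,\infty]$.

Define a stochastic matrix on $I$ by $\Pi_{ij}=\mu_iP^Te_j$, and write $\Pi_{iB}=\sum_{j\in B}\Pi_{ij}$. For $i\notin B$, \eqref{eq:stay} and \eqref{eq:fast} give
\[
(1-o(1))\,\bP_{\mu_i}(H_B\le T)\le\Pi_{iB}\le\bP_{\mu_i}(H_B\le T+T_0)+\negl .
\]
With \eqref{eq:flat}, this shows that
\begin{equation}\label{eq:Pi}
\tau^{-1}+\Pi_{iB}=(1+o(1))\,q_{iB}\qquad(i\notin B).
\end{equation}

Put $\zeta=\sqrt T/\tau$, and define probabilities on $I$ by $\pi^i=\zeta\sum_{t\ge0}(1-\zeta)^t\Pi^t(i,\cdot)$. We claim that
\begin{equation}\label{eq:target}
\sum_j\pi^i_jm_j=\nu\phi+o(1)\ \text{ if }i\in I_1,\qquad\sum_j\pi^i_jm_j=\nu'\phi+o(1)\ \text{ if }i\in I_2 .
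\end{equation}
Let $v_j=T^{-1}\sum_{t<T}\mu_jP^t\phi$. Replacing $\phi$ by $\bar P\phi$ changes $v_j$ by at most $T_1/T$. So $v_j\to m_j$ by \eqref{eq:mix} and \eqref{eq:stay}.

Start $Y$ from $\mu_i$, with $i\in I_1$ say. Let $\sigma_0=0$, and let $\sigma_{t+1}$ be the time of the first visit to a well after $\sigma_t+T$. The wells visited at these times form a chain with matrix $\Pi$ started at $i$. By \eqref{eq:fast} and the Markov property, $\sup_y\bE_yH_I\le2T_0$. Hence $\bE[\sigma_N-NT]\le2NT_0$ for every integer $N\ge1$. The sums $\sum_{t<N}\sum_{s<T}\phi(Y_{\sigma_t+s})$ and $\sum_{s<NT}\phi(Y_s)$ both run over $NT$ times in $[0,\sigma_N)$, so they differ by at most $\sigma_N-NT$. By Assumption~\ref{A2}, the mean of the second sum is within $M\tau$ of $NT\nu\phi$. Thus
\[
\Big|\sum_{t<N}\Pi^tv(i)-N\nu\phi\Big|\le\frac{2NT_0+M\tau}{T}.
\]
Multiply by $\zeta^2(1-\zeta)^{N-1}$ and sum over $N\ge1$. This gives $|\pi^iv-\nu\phi|\le2T_0/T+M/\sqrt T$, which proves \eqref{eq:target}.

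\medskip\noindent\emph{Step 3: recognizing sets of wells.}
Define equivalence relations on $I$ by induction. Let $i\equiv_0i'$ if $m_i=m_{i'}$. Let $i\equiv_{j+1}i'$ if $i\equiv_ji'$ and $q_{iB}/q_{i'B}\to1$ for every union $B$ of $\equiv_j$-blocks that does not contain $i$.

For a test $\xi$, put $\chi(y)=\EE_y\xi$, $y\in E$. Say that $\xi$, which depends on $\tau$, \emph{recognizes} $B\subset I$ if $\nu_i\chi\to\one\{i\in B\}$ for all $i\in I$. We prove the following claim by induction on $j\le2k-2$.

\smallskip
\emph{Every union of $\equiv_j$-blocks is recognized by a test built with $O(1)$ operations, of depth at most $(j+10j\kappa+5\kappa)\ell$.}
\smallskip

The sets recognized within a given depth form an algebra, by the first two operations. It is therefore enough to separate any two inequivalent wells by such a set.

Let $\widehat\mu_s$ be the empirical distribution of generation $3s$, so that $\EE_y\widehat\mu_sg=P^sg(y)$. Let $p(z)=\sum_tp_tz^t$. Given generation $3s$, the statistic $\sum_tp_t\bar\xi_{s+t}$ is an average of $8^s$ independent variables bounded by $\|p\|_1$. Its conditional mean is $\widehat\mu_sp(P)\chi$. By the Cauchy--Schwarz inequality, its conditional variance is at most
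\begin{equation}\label{eq:var}
8^{-s}\|p\|_1\sum_t|p_t|\,\widehat\mu_sP^t\chi .
\end{equation}
From now on, let $s=\lceil3\kappa\ell\rceil$. Let $W(\xi)$ be this statistic when $p$ is given by Lemma~\ref{lem:poly} for $\bar P$. Computing it adds at most $5\kappa\ell$ to the depth. Since $8^s/\|p\|_1^2\ge\tau^\kappa$, Hoeffding's inequality and \eqref{eq:mix} show that, outside an event of probability $\negl$,
\begin{equation}\label{eq:W}
W(\xi)=\sum_i\widehat\mu_s(e_i)\,\nu_i\chi+o(1),
\end{equation}
where the $o(1)$ term is bounded by a deterministic sequence.

If the root has law $\nu_i$, then $\widehat\mu_s(e_i)\to1$ in mean by \eqref{eq:stay}. So $W(\phi(X_\emptyset))\to m_i$ in probability. Thresholds lying strictly between consecutive values of the $m_i$ prove the claim for $j=0$.

Now suppose that $\xi$ recognizes $B$. Let $\xi^*=\one\{W(\xi)>b\}$, where $b$ is a grid point nearest to $1/2$, and let $\chi^*(y)=\EE_y\xi^*$. The right side of \eqref{eq:W} is $\widehat\mu_s(e_B)+o(1)$. Markov's inequality gives, at every point of $E$,
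\begin{equation}\label{eq:boost}
\chi^*\le3P^se_B+\negl,\qquad1-\chi^*\le3P^se_{I\setminus B}+\negl .
\end{equation}
Thus false detections of $B$ are not much more likely than true visits to $B$, however rare these are. This allows us to measure $q_{iB}$ with a small relative error.

Fix $i\notin B$. By \eqref{eq:boost} and \eqref{eq:fast}, $\chi^*(y)\le3\bP_y(H_B\le T_1)+\negl$. The Markov property at time $t$ then gives
\[
\mu_iP^t\chi^*\le\bP_{\mu_i}(H_B\le t)+3\bP_{\mu_i}(t<H_B\le t+T_1)+\negl .
\]
Using \eqref{eq:flat} for the second line, we get
\begin{align}
\mu_iP^t\chi^*&\le3q_{iB}&&\text{for }t\le T-T_1,\label{eq:a}\\
\tau^{-1}+\mu_iP^t\chi^*&\le(1+o(1))\,q_{iB}&&\text{for }T\le t\le T+2T_1 .\label{eq:b}
\end{align}
In the other direction, \eqref{eq:boost} and \eqref{eq:stay} show that $\mu_{i'}P^t\chi^*\to1$ for $i'\in B$, uniformly in $t\le T$. Hence $P^T\chi^*(y)\ge(1-o(1))\bP_y(H_B\le T)$. Regeneration at time $H_I$ gives
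\[
\bP_y(H_B\le T)\ge e_i(y)\,\bP_{\mu_i}(H_B\le T-T_0)-\negl .
\]
By \eqref{eq:flat}, it follows that
\begin{equation}\label{eq:c}
\tau^{-1}+P^T\chi^*(y)\ge(1-o(1))\,e_i(y)\,q_{iB}\qquad\text{uniformly in }y\in E .
\end{equation}

Let the root have law $\nu_i$, and put $s'=\lceil(1+3\kappa)\ell\rceil$. Consider the random variable $(\tau^{-1}+\widehat\mu_{s'}P^T\chi^*)/q_{iB}$. Its mean is at most $1+o(1)$ by \eqref{eq:b}. By \eqref{eq:c}, it is at least $(1-o(1))\widehat\mu_{s'}(e_i)$, which tends to $1$ in $L^1$ by \eqref{eq:stay}. So this variable tends to $1$ in $L^1$.

Let $W^*=\sum_tp_t\bar\xi^*_{s'+t}$, where $p$ is now given by Lemma~\ref{lem:poly} for $P^T$. The mean of $W^*$ given generation $3s'$ is within $\tau^{-2}=o(q_{iB})$ of $\widehat\mu_{s'}P^T\chi^*$. By \eqref{eq:var}, applied at level $s'$, and by \eqref{eq:a}, the expectation of its conditional variance is at most
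\[
\tau^{-1-3\kappa}\cdot\tau^{2\kappa}\cdot3q_{iB}\le3\tau^{-\kappa}q_{iB}^2 .
\]
Therefore, for every $i\notin B$,
\begin{equation}\label{eq:measure}
(\tau^{-1}+W^*)/q_{iB}\to1\quad\text{in probability when the root has law }\nu_i .
\end{equation}

We can now complete the induction. Let $i\equiv_ji'$ and $i\not\equiv_{j+1}i'$. Up to exchanging $i$ and $i'$, there is a union $B$ of $\equiv_j$-blocks, containing neither of them, with $\lim q_{iB}/q_{i'B}>1$. Let $\xi$ recognize $B$. Choose $c\in(1,2)$ smaller than this limit and different from all the limits $\lim q_{i''B}/q_{i'B}$, $i''\notin B$. Let $b'$ be a grid point nearest to $cq_{i'B}-\tau^{-1}$. By \eqref{eq:measure}, the test $(1-\xi)\one\{W^*>b'\}$ recognizes
\[
\{i''\notin B:\ \lim q_{i''B}/q_{i'B}>c\}.
\]
This set contains $i$ and not $i'$. The depth has increased by at most $(1+10\kappa)\ell$. The claim follows.

\medskip\noindent\emph{Step 4: the refinement stops.}
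Suppose that $I_1$ is a union of $\equiv_{2k-2}$-blocks. Let $\xi$ recognize it, and form $\xi^*$ as above. This test has depth at most $(2k-2+20k\kappa)\ell=(2k-2+\eta/2)\ell$. So $\xi^*$ and $1-\xi^*$ belong to $\Tt_\tau$ for large $\tau$. Since $e_{I_1}$ is the indicator of the first copy, \eqref{eq:boost} shows that $\Pp'$ forbids $\xi^*$ and $\Pp$ forbids $1-\xi^*$. We assumed that no such test exists.

Hence there are $i_1\in I_1$ and $i_2\in I_2$ with $i_1\equiv_{2k-2}i_2$. By \eqref{eq:count}, the relation $\equiv_{2k-2}$ has at most $2k-1$ blocks. The relation $\equiv_0$ has at least two blocks, since otherwise \eqref{eq:target} would give $\nu\phi-\nu'\phi\to0$. So the number of blocks cannot increase at each of the $2k-2$ refinements. There is thus $j\le2k-3$ such that $\equiv_j$ and $\equiv_{j+1}$ coincide. Below, the letter $a$ denotes a block of this relation. The wells $i_1$ and $i_2$ lie in the same block.

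\medskip\noindent\emph{Step 5: comparison of the two copies.}
For $r=1,2$, let $w_r=\pi^{i_r}$. We may assume that all the block masses $w_r(a)$ converge, and that the ratios $w_1(a)/w_2(a)$ have limits $\varrho_a\in[0,\infty]$, with $0/0=1$. The $m_i$ are constant on blocks and $|\nu\phi-\nu'\phi|>\varepsilon$. By \eqref{eq:target}, the two limiting vectors of block masses are therefore different.

Let $B_+$ be the union of the blocks with $\varrho_a>1$, and $B_-$ the union of those with $\varrho_a<1$. Then $\lim w_1(B_+)>0$ and $\lim w_2(B_-)>0$. One of these two disjoint sets misses the block of $i_1$ and $i_2$. By symmetry, suppose it is $B=B_+$.

By definition, $w_r=\zeta\delta_{i_r}+(1-\zeta)w_r\Pi$. Evaluating both sides on $B$ gives the balance equation
\begin{equation}\label{eq:balance}
\sum_{i\notin B}w_r(i)\,\Pi_{iB}=\sum_{i\in B}w_r(i)\Big(\Pi_{i,I\setminus B}+\frac{\zeta}{1-\zeta}\Big).
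\end{equation}
Choose a representative $i$ in each block $a$. Put $u_a=q_{iB}$ if $a\not\subset B$, and $u_a=q_{i,I\setminus B}$ if $a\subset B$. Since $\equiv_j$ and $\equiv_{j+1}$ coincide, another representative changes $u_a$ only by a factor $1+o(1)$. Define
\[
\mathrm{In}_r=\sum_{a\not\subset B}w_r(a)\,u_a,\qquad\mathrm{Out}_r=\sum_{a\subset B}w_r(a)\,(u_a+\zeta).
\]
By \eqref{eq:Pi} and \eqref{eq:balance}, $\mathrm{In}_r=(1+o(1))\mathrm{Out}_r+O(1/\tau)$. By the definition of $B$, we have $\mathrm{In}_1\le(1+o(1))\mathrm{In}_2$, and $\mathrm{Out}_2\le\mathrm{Out}_1/c$ for some constant $c>1$. Together these give
\[
\mathrm{Out}_1\le(1+o(1))\,\mathrm{Out}_1/c+O(1/\tau),
\]
so $\mathrm{Out}_1=O(1/\tau)$. But $\tau\,\mathrm{Out}_1\ge\sqrt T\,w_1(B)\to\infty$. This contradiction proves Proposition~\ref{prop:sep}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The tests of $\Tt_\tau$ use at most $(2k-2+\eta/2)\log_2\tau$ generations, which is at most $n$ for large $\tau$. Let $(\mu,\Pp)\in\Cc(\tau)$. Let $\Omega$ be the event that every test of $\Tt_\tau$ forbidden by $\Pp$ equals $0$ on the data. By \eqref{eq:card} and a union bound, $\PP(\Omega)\to1$ uniformly over $\Cc(\tau)$.

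On $\Omega$, the transition $\Pp$ is a possible choice in Section~\ref{sec:tests}. Fix $\varepsilon>0$, and let $\Pp'$ be admissible with $|\nu\phi-\nu'\phi|>\varepsilon$. For large $\tau$, let $\xi$ be given by Proposition~\ref{prop:sep}. On $\Omega$ we have $1-\xi=0$. Since $\Pp'$ forbids $\xi$, it is not chosen. Hence $|\widehat m-\nu\phi|\le\varepsilon$ on $\Omega$. As $\widehat m\in[0,1]$ and $\varepsilon$ is arbitrary,
\[
\sup_{\Cc(\tau)}\EE\big[(\widehat m-\nu\phi)^2\big]\to0 .
\]

Finally, let $\phi$ be the indicator of a cube of side $h$, centred at $x$ and contained in $D$. By Assumption~\ref{A3}, $|h^{-d}\nu\phi-\nu(x)|\le Ch^{\min(\beta,1)}$. The estimator $h^{-d}\widehat m$ therefore shows that $\limsup R_n(\tau)\le C^2h^{2\min(\beta,1)}$. Letting $h\to0$ ends the proof. \qed

\end{document}
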